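# On the price of ignoring the order of the data in online learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm is *order-invariant* if permuting its past observations does not change its prediction. Examples include Hedge with a deterministic learning rate and empirical risk minimization. The stochastic and adversarial regimes each admit a minimax optimal algorithm of this kind. We prove that in general no such algorithm is optimal in both. We determine the trade-off, up to universal constants, for every expert problem whose set of losses is closed under complement. For a binary class of VC dimension $V$ and Littlestone dimension $d$, every order-invariant learner with the optimal stochastic regret $O(\sqrt{VT})$, proper or not, has worst-case regret $\Omega(\min\{T,d\sqrt{T/V}\})$, whereas the minimax regret is of order $\sqrt{dT}$. One bit of order-dependent memory removes the trade-off. Finally, we show that no function of the cumulative losses combines worst-case optimality with fast rates under the Bernstein condition, and we construct an order-invariant algorithm that does so, up to logarithmic factors in the fast rates.

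## 1 Introduction

In prediction with expert advice (Cesa-Bianchi and Lugosi, 2006), a learner repeatedly chooses a distribution on $M$ experts and is compared after $T$ rounds with the best of them. One would like a single algorithm to be optimal both for i.i.d. losses and for arbitrary ones.

Mourtada and Gaïffas (2019) showed that this can be surprisingly easy. Decreasing Hedge, with learning rate $\eta_t\propto\sqrt{(\log M)/t}$, has the optimal worst-case regret $O(\sqrt{T\log M})$. It also has the optimal pseudo-regret $O((\log M)/\Delta)$ on i.i.d. losses with a gap $\Delta$. They then asked what more sophisticated algorithms add. Their answer was that Decreasing Hedge cannot exploit the Bernstein condition, unlike the second-order algorithms of Gaillard et al. (2014) and Koolen and van Erven (2015).

This answer concerns one algorithm. To identify what is necessary for adaptation, we look at the information an algorithm uses. Decreasing Hedge, like most statistical estimators, sees the past as an unordered sample. Second-order algorithms use their own past predictions, and through them the order of the data. It is not obvious that the order should help. It carries no information about the law of an i.i.d. sample, and the best expert in hindsight does not depend on it.

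**Our contribution.** We show that the order is nevertheless necessary, and we compute the cost of ignoring it.

Let $a_n$ be the sequential Rademacher complexity of a problem over $n$ rounds. Our main result is that, for every order-invariant algorithm and every $n\le T$,

$$
\text{pseudo-regret}\le c\,a_n\ \text{ on all i.i.d. instances}\quad\Longrightarrow\quad\text{worst-case regret}\ge c\,\frac{T a_n}{n},
$$

where $c>0$ is universal. We give matching algorithms, and thus obtain the whole Pareto frontier for every problem whose losses are closed under complement.

In classification, the frontier is a hyperbola: the product of the two regrets is of order $dT$. So for large $T$, an order-invariant learner with optimal worst-case regret has its statistical performance governed by the Littlestone dimension, however small the VC dimension is.

We also locate the limitation found by Mourtada and Gaïffas. It holds for every algorithm that sees only the cumulative losses, but not for every order-invariant one.

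**Related work.** The adversarial minimax regret is characterized by the sequential Rademacher complexity (Rakhlin et al., 2015). In classification it is of order $\sqrt{dT}$ (Ben-David et al., 2009; Alon et al., 2021). FlipFlop (de Rooij et al., 2014) and SMART (Banerjee et al., 2024) combine a worst-case guarantee with the regret of Follow-the-Leader (FTL). Both depend on the order, and Banerjee et al. show that the price of this combination is a constant factor.

Bilodeau et al. (2023) exhibit further limitations of Hedge in semi-adversarial regimes, which a different regularizer removes (Negrea et al., 2021). Our lower bounds hold for all regularizers. Abbasi-Yadkori et al. (2018) prove an incompatibility between the two regimes for best-arm identification, where it is caused by partial feedback.

The closest work in spirit is that of Ross and Bagnell (2011), who give stability conditions under which a batch algorithm has vanishing average regret. They do not consider simultaneous optimality. Lee (2026) characterizes order-invariant gradient updates. To our knowledge, no trade-off was known for the class of all order-invariant algorithms.

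**Outline.** Section 2 gives the setting and Section 3 the trade-off. Section 4 treats the Bernstein condition. We conclude in Section 5, and the proofs are in Section 6.

## 2 The expert problem and order-invariant algorithms

Fix a horizon $T$ and a finite set $\mathcal L\subset[0,1]^M$ of loss vectors that is closed under $\ell\mapsto\mathbf 1-\ell$. In classification, this operation flips the label. No constant below depends on $M$ or $\mathcal L$, and $C$ denotes a universal constant that may change between occurrences.

At round $t$, the learner chooses a probability vector $v_t$, observes $\ell_t\in\mathcal L$ and incurs $\langle v_t,\ell_t\rangle$. Write $L_t=\ell_1+\dots+\ell_t$. The regret, and the pseudo-regret for i.i.d. losses of law $P$, are

$$
R_T=\sum_{t=1}^T\langle v_t,\ell_t\rangle-\min_iL_{i,T},\qquad
\mathcal R_T(P)=\mathbb E\sum_{t=1}^T\langle v_t,\ell_t\rangle-\min_i\mathbb E L_{i,T}.
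$$

For an algorithm $\mathcal A$, set

$$
\mathrm{Sto}(\mathcal A)=\sup_P\mathcal R_T(P),\qquad \mathrm{Adv}(\mathcal A)=\sup_{\ell_1,\dots,\ell_T}R_T .
$$

**Definition 1.** An algorithm is *order-invariant* if $v_{t+1}$ is a function of the multiset $\{\ell_1,\dots,\ell_t\}$. It is *cumulative* if $v_{t+1}$ is a function of $(t,L_t)$.

The function is arbitrary and may depend on $T$ and $\mathcal L$. A randomized algorithm is identified with its mean prediction. Follow-the-Regularized-Leader and Follow-the-Perturbed-Leader are cumulative when their tuning is deterministic. Order-invariant algorithms also include Bayesian procedures for exchangeable models, variance-penalized estimators, bagging, and tuning by cross-validation on random folds.

It is convenient to use the gains $g=\frac12\mathbf 1-\ell$, which range over a set $\mathcal G=-\mathcal G$. Let $G_t=g_1+\dots+g_t$ and $h(x)=\max_ix_i$. With independent uniform signs $\sigma_t$, define

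$$
s_n=\max_{g_1,\dots,g_n\in\mathcal G}\mathbb E\,h\Big(\sum_{t=1}^n\sigma_tg_t\Big).
$$

Define $a_n$ by the same formula, allowing each $g_t\in\mathcal G$ to depend on $\sigma_1,\dots,\sigma_{t-1}$. Such a family $(g_t)$ is called a *tree*. These are the classical and sequential Rademacher complexities. We assume that $a_1=s_1>0$, since otherwise all experts coincide. The following bounds are standard.

**Proposition 1.** *Every algorithm satisfies $\mathrm{Sto}(\mathcal A)\ge s_T/8$ and $\mathrm{Adv}(\mathcal A)\ge a_T$.*

Each bound is attained, up to a constant, by a cumulative algorithm (Theorem 2 with $n=1$ and $n=T$). Order invariance therefore costs nothing in either regime alone.

## 3 Regret of order-invariant algorithms in the two regimes

### 3.1 The optimal trade-off

We say that $\mathcal L$ *isolates the experts* if, for each $i$, some distribution $Q_i$ on $\mathcal L$ gives mean loss $0$ to expert $i$ and mean loss $1/2$ to all others. The *gap* of a distribution is the difference between its two smallest mean losses.

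**Theorem 1.** *Let $c=2^{-19}$ and $1\le n\le T$. Every order-invariant algorithm with $\mathrm{Sto}(\mathcal A)\le c\,a_n$ satisfies*

$$
\mathrm{Adv}(\mathcal A)\ge c\,\frac{Ta_n}{n}.
$$

*If $\mathcal L$ isolates the experts, it suffices to assume that $\mathcal R_T(P)\le c\,a_n$ for the distributions $P$ with gap at least $a_n/(128T)$.*

**Idea of the proof.** The adversary gives some expert a lead of order $a_n$, in a way that the learner cannot anticipate. It then erases this lead by playing complementary losses, and starts again. A learner that trusts the leader while the lead is erased loses order $a_n$ in each of the $T/n$ cycles. Related strategies are used against learners that are assumed to follow the cumulative losses (Braverman et al., 2018).

Here we assume only an average guarantee on i.i.d. samples, which says little about any particular multiset. We therefore arrange that, while a lead is being erased, the unordered history is *exactly* a mixture of Poisson samples. This forces some observations to be repeated, and repetitions could be exploited. We postpone them until the lead is complete and show that they are then worth little. Finally, a random global intensity spreads out the sample size, so that a bound on the cumulative pseudo-regret controls the prediction at each instant.

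**Theorem 2.** *For each $1\le n\le T$, there is a cumulative algorithm $\mathcal A_n$ with*

$$
\mathrm{Sto}(\mathcal A_n)\le 2a_n+18s_T,\qquad \mathrm{Adv}(\mathcal A_n)\le \frac{3Ta_n}{n}.
$$

**Corollary 1.** *For every order-invariant algorithm $\mathcal A$, there is $n\le T$ such that $\mathrm{Sto}(\mathcal A_n)\le C\,\mathrm{Sto}(\mathcal A)$ and $\mathrm{Adv}(\mathcal A_n)\le C\,\mathrm{Adv}(\mathcal A)$.*

### 3.2 Binary classification

Let the experts be a class $\mathcal F\subset\{-1,1\}^{\mathcal X}$ on a finite domain, with the zero-one loss. Let $V$ be its VC dimension and $d\ge1$ its Littlestone dimension. Thus $d$ is the largest depth of a tree of points $x_j(\sigma_1,\dots,\sigma_{j-1})$ such that, for every $\sigma$, some $f\in\mathcal F$ satisfies $f(x_j)=\sigma_j$ for all $j$.

We now allow improper learners, which see $x_t$ and then predict $y_t$ by any randomized rule. Order invariance refers to the multiset of past examples.

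**Theorem 3.** *If $T\ge d$, every order-invariant learner satisfies*

$$
\max\{\mathrm{Sto}(\mathcal A),d\}\cdot\mathrm{Adv}(\mathcal A)\ge 2^{-22}\,dT .
$$

*Conversely, whenever $\max\{d,\sqrt{VT}\}\le\Lambda\le\sqrt{dT}$, some proper order-invariant learner has $\mathrm{Sto}\le C\Lambda$ and $\mathrm{Adv}\le CdT/\Lambda$.*

For large $T$, an order-invariant learner can thus attain both $O(\sqrt{VT})$ and $O(\sqrt{dT})$ if and only if $d=O(V)$.

**Example 1 (Thresholds).** For $1\le i\le M$ and $x\in\{0,\dots,M\}$, let $f_i(x)=1$ if $x\ge i$ and $f_i(x)=-1$ otherwise. Then $V=1$ and $d=\lfloor\log_2M\rfloor$. When $d\asymp\sqrt T$, the two minimax rates are $T^{1/2}$ and $T^{3/4}$. Every order-invariant learner that attains the first has *linear* worst-case regret.

**Example 2 (Halfspaces).** Halfspaces on $\{0,1\}^p$ have $V=p+1$ and $d\asymp p^2$ (Maass and Turán, 1994). For $T\ge p^3$, an order-invariant learner with the optimal statistical rate has worst-case regret $\Omega(p^{3/2}\sqrt T)$. The minimax regret is of order $p\sqrt T$.

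### 3.3 One bit of memory removes the trade-off

The next statement is a variant of SMART (Banerjee et al., 2024), with a memoryless switching rule in place of a regret counter. It shows how little can be added to the multiset before Theorem 1 fails.

**Proposition 2.** *There is a randomized algorithm whose state consists of $L_t$ and one bit, and which satisfies on every sequence*

$$
\mathbb E R_T\le\min\big\{5a_T,\ \tfrac52R_T^{\mathrm{FTL}}\big\},
$$

*where $R_T^{\mathrm{FTL}}$ is the regret of FTL. In particular, it has $\mathrm{Sto}\le55s_T$ and $\mathrm{Adv}\le5a_T$.*

The separation persists in the presence of a gap. For order-invariant algorithms, the rate $(\log M)/\Delta$ of Decreasing Hedge cannot be improved even on a class of VC dimension one.

**Corollary 2.** *Consider the expert problem given by the $M$ thresholds. Let $c_1\ge1$ and $T\ge Cc_1^2\log M$. For every order-invariant algorithm with $\mathrm{Adv}(\mathcal A)\le c_1\sqrt{T\log M}$, there is a distribution $P$ with gap $\Delta>0$ such that*

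$$
\mathcal R_T(P)\ge\frac{\log M}{Cc_1^2\Delta}.
$$

*The algorithm of Proposition 2 has $\mathcal R_T(P)\le C/\Delta$ for every $P$ with gap $\Delta>0$.*

## 4 Order-invariant algorithms under the Bernstein condition

In this section all losses in $[0,1]^M$ are allowed, $M\ge2$, and algorithms are Borel measurable. Let $i^*$ minimize the mean loss and let $\Delta_i=\mathbb E[\ell_i-\ell_{i^*}]$. For $\beta\in[0,1]$ and $B>0$, the *$(\beta,B)$-Bernstein condition* requires

$$
\mathbb E[(\ell_i-\ell_{i^*})^2]\le B\Delta_i^\beta\qquad\text{for all } i.
$$

Every constant sequence satisfies it with $\beta=B=1$. Second-order regret bounds yield a pseudo-regret of order $(B\log M)^{1/(2-\beta)}T^{(1-\beta)/(2-\beta)}+\log M$ (Koolen et al., 2016). On the other hand, Decreasing Hedge can suffer regret of order $\sqrt{T\log M}$ on a $(1,1)$-Bernstein instance (Mourtada and Gaïffas, 2019, Theorem 3). For large $T$, the same is true of every worst-case optimal cumulative algorithm.

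**Theorem 4.** *Let $d=\lfloor\log_2M\rfloor\le T$. If a cumulative algorithm has regret at most $\Lambda$ on every constant sequence, where $\Lambda\ge d$, then $\mathrm{Adv}(\mathcal A)\ge2^{-23}dT/\Lambda$.*

This obstruction can be overcome without using the order. It is enough to record the empirical distances

$$
D(i,j)=\Big(\sum_{s\le t}(\ell_{i,s}-\ell_{j,s})^2\Big)^{1/2}.
$$

Assume that $T\ge\max\{2,\log M\}$. Put $\eta_k=4^{-k}/2$, let $K\ge1$ be the least integer with $\eta_K\le\sqrt{(\log M)/T}$, and let $\lambda=\log(MKT)$. After $t$ rounds, set $U_0(i)=G_{i,t}$ and, for $1\le k\le K$,

$$
p_k(i,j)=16\eta_kD(i,j)^2+72(K-k)\sqrt\lambda\,D(i,j),
$$

$$
U_k(i)=\frac1{\eta_k}\log\frac1M\sum_{j}e^{\eta_k[U_{k-1}(j)-p_k(i,j)]},\qquad
W_k(i,j)=\frac1Me^{\eta_k[U_{k-1}(j)-p_k(i,j)-U_k(i)]}.
$$

Start from $J_K=1$ and draw $J_{k-1}\sim W_k(J_k,\cdot)$ for $k=K,\dots,1$. The prediction $v_{t+1}$ is the law of $J_0$.

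The first draw uses the learning rate of worst-case Hedge. Later draws use larger rates but pay more for moving. The quadratic penalty plays the role of the correction term in Prod (Cesa-Bianchi et al., 2007), and the nesting recalls chaining forecasters (Gaillard and Gerchinovitz, 2015).

**Theorem 5.** *This algorithm is order-invariant and has $R_T\le27\sqrt{T\log M}$ on every sequence. Let $\Gamma=K^2\lambda=O(\log^2T\,\log(MT))$. For i.i.d. losses satisfying any $(\beta,B)$-Bernstein condition, and every $1\le t<T$,*

$$
\mathbb E\sum_iv_{i,t+1}\Delta_i\le C\Big(\frac{B\Gamma}t\Big)^{\frac1{2-\beta}}+\frac{C\Gamma}t .
$$

*Consequently, $\mathcal R_T(P)\le C\big[(B\Gamma)^{\frac1{2-\beta}}T^{\frac{1-\beta}{2-\beta}}+\Gamma\big]\log T$.*

## 5 Conclusion

What a worst-case optimal algorithm can exploit in stochastic data depends on what it remembers. Cumulative losses suffice for the rate $(\log M)/\Delta$. Fast rates under the Bernstein condition need more, and the unordered sample suffices up to logarithmic factors. The optimal statistical rate of a class requires, in general, the order of the data.

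We do not know whether the logarithmic factors in Theorem 5 are necessary. Our algorithms are tuned for a known horizon, and $\mathcal A_n$ need not be efficient. The lower bounds use complementary losses, so they do not cover realizable classification.

## 6 Proofs

### 6.1 Proof of Proposition 1

The first lemma uses the repetition argument of Ben-David et al. (2009).

**Lemma 1.** *Let $r$ be either of the sequences $s$ and $a$, with $r_0=0$. Then $r_n\le r_{n+1}\le r_n+r_1$ and $r_{kn}\ge\sqrt{k/2}\,r_n$ for integers $k\ge1$. Moreover,*

$$
r_m\le2\sqrt{m/n}\;r_n\qquad(0\le m\le n,\ n\ge1).\tag{1}
$$

*Proof.* The first claim follows from Jensen's inequality and the subadditivity of $h$.

For the second, repeat each vector of an optimal sequence or tree $k$ times. Write the sum of the signs in group $j$ as $\varepsilon_j|Z_j|$, taking $\varepsilon_j$ to be the first sign of the group when the sum is zero. The $\varepsilon_j$ are independent uniform signs, independent of the $|Z_j|$, and we use them to move in the tree. Jensen's inequality in the $|Z_j|$ gives $r_{kn}\ge\mathbb E|Z_1|\,r_n$. Khintchine's inequality gives $\mathbb E|Z_1|\ge\sqrt{k/2}$.

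For (1) with $m\ge1$, use $r_n\ge r_{km}$ with $k=\lfloor n/m\rfloor\ge n/(2m)$. ∎

On the gains $\sigma_tg_t$ of an optimal tree, every algorithm has expected gain zero. Hence $\mathrm{Adv}\ge a_T$.

Next, take $g_1,\dots,g_{8T}$ attaining $s_{8T}$ and draw the signs once. At each round, present $\sigma_jg_j$ for an independent uniform index $j$, and reveal $j$ and $\sigma_j$ as well. Given the signs, the gains are i.i.d. The best mean gain has expectation $s_{8T}/(8T)$. At any round at most $T$ signs have been revealed, and the others are conditionally centered. The learner's expected gain per round is therefore at most $s_T/(8T)$. Since $s_{8T}\ge2s_T$, we get $\mathrm{Sto}\ge s_T/8$. ∎

### 6.2 A general lower bound

We use a framework that covers both proper and improper learners. Outcomes belong to a finite set $Z$ with an involution $z\mapsto\bar z$. An *action* is a gain function $v:Z\to\mathbb R$ with $v(\bar z)=-v(z)$. Any two available actions differ by at most $b$ at each outcome. Finitely many of them are the experts.

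For a measure $\mu$ on $Z$, write $v(\mu)=\int v\,d\mu$. Let $h(\mu)$ be the maximum of $v(\mu)$ over the experts, and let $\bar\mu$ be the image of $\mu$ under the involution. A *Poisson sample of intensity $\mu$* is a multiset in which the multiplicities of the outcomes $z$ are independent Poisson variables with means $\mu(\{z\})$.

**Definition 2.** A random measure $\mu$, with finitely many values and constant total mass $m>0$, is a *lure of height $H>0$* if the following two conditions hold.

1. Every action satisfies $v(\mu)\le h(\mu)$. Moreover, $\mathbb Eh(\mu)=H$ and $\mathbb E\sup_v(-v(\mu))\le H$.
2. For each $\theta\in[0,1]$, one can draw a finite sequence jointly with $\mu$ whose multiset, given $\mu$, is a Poisson sample of intensity $\theta\mu$. On this sequence, every strategy that sees only the earlier terms has expected total gain at most $\frac34\theta H$. The expectation includes the draw of $\mu$.

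**Lemma 2.** *Let $\mu$ be a lure and $K\ge1$ an integer. Let $\mathcal P$ be the set of distributions $P$ such that, for some value of $\mu$ and some $\alpha\ge1/(64Km)$, all actions satisfy $v(P)=\alpha v(\mu)$. If $\mathcal A$ is order-invariant and $\mathcal R_T(P)\le H/128$ for all $P\in\mathcal P$, then*

$$
\mathrm{Adv}(\mathcal A)\ge\frac{KH}{16}-b\Big(\frac{2eKm}{T+1}\Big)^{T+1}.
$$

*Proof.* Draw $\theta$ uniformly in $[0,1]$, and independent copies $\mu_1,\dots,\mu_K$ of $\mu$, independent of $\theta$. We concatenate $K$ blocks, which are independent given $\theta$. Block $k$ has two phases:

- the *forward phase* is the sequence of Definition 2 for $\mu_k$;
- the *backward phase* lists the points of a Poisson process on $[0,1]\times Z$ with intensity $du\otimes\theta\bar\mu_k$, in increasing order of $u$.

The total length $N$ may exceed $T$. For the analysis only, we extend $\mathcal A$ after round $T$ as follows. It plays a fixed expert in forward phases, and an expert attaining $h(\mu_k)$ in the $k$-th backward phase.

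*Forward phases.* Condition on $\theta$ and on the earlier blocks. By Definition 2, the expected gain in each forward phase is at most $\frac34H\,\mathbb E\theta=\frac38H$.

*Backward phases.* Fix $k$. Let $S_u$ be the multiset of all outcomes before time $u$ of the $k$-th backward phase, and let $v_u$ be the action that would be played at that time. By the compensation formula for Poisson processes, the expected gain in this phase is

$$
-\int_0^1\mathbb E[\theta v_u(\mu_k)]\,du=-\frac H2+\int_0^1E(u)\,du,\qquad E(u)=\mathbb E\big[\theta\,(h(\mu_k)-v_u(\mu_k))\big].\tag{2}
$$

The first condition of Definition 2 gives $E(u)\le H$.

For $u\le31/32$ we obtain a better bound. Condition on $\mu_1,\dots,\mu_K$ and put

$$
\pi=\sum_{j<k}(\mu_j+\bar\mu_j)+\mu_k+u\bar\mu_k .
$$

Let $p\le2Km$ be the mass of $\pi$, and let $P=\pi/p$. Since actions are odd, $v(\pi)=(1-u)v(\mu_k)$ for every $v$. Hence $P\in\mathcal P$.

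Given $\theta$, the multiset $S_u$ is a Poisson sample of intensity $\theta\pi$. Given also its size $t$, it is an unordered i.i.d. sample from $P$. Let $e_t$ be the expectation of $h(P)-v(P)$ when $v$ is the output of $\mathcal A$ on such a sample. This is where order invariance is used. We have $e_t\ge0$ and $\sum_{t<T}e_t=\mathcal R_T(P)$. Sizes $t\ge T$ contribute nothing, by the choice of the extension. Therefore

$$
\begin{aligned}
\mathbb E\big[\theta\,(h(\pi)-v_u(\pi))\,\big|\,\mu_1,\dots,\mu_K\big]
&=\sum_{t<T}e_t\;p\int_0^1\theta\,e^{-\theta p}\frac{(\theta p)^t}{t!}\,d\theta\\
&\le\sum_{t<T}e_t\le\frac H{128}.
\end{aligned}
$$

Thus $E(u)\le H/(128(1-u))$. Since $\log32\le4$, the integral of $E$ in (2) is at most $H/32+H/32$. The expected gain in a whole block is at most $\frac38H-\frac12H+\frac1{16}H=-H/16$.

*Conclusion.* A fixed expert has expected total gain zero. The expected regret to this expert over the $N$ rounds is therefore at least $KH/16$.

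The first $\min\{N,T\}$ rounds contribute at most $\mathrm{Adv}(\mathcal A)$. Indeed, a sequence shorter than $T$ can be completed with uniform draws from a pair $\{z,\bar z\}$, without changing the expected regret to a fixed expert. The remaining rounds contribute at most $b(N-T)_+$. Given $\theta$, the length $N$ is Poisson with mean at most $2Km$, so

$$
\mathbb E(N-T)_+\le\mathbb E\binom N{T+1}\le\frac{(2Km)^{T+1}}{(T+1)!}\le\Big(\frac{2eKm}{T+1}\Big)^{T+1}.\qquad∎
$$

### 6.3 Proof of Theorem 1

Take $Z=\mathcal G$, $\bar g=-g$ and $v(g)=\langle v,g\rangle$. We may take $b=2a_1$, because $h(g)+h(-g)\le2a_1$.

Let $\xi_t=\sigma_tg_t$, $t\le n$, come from a tree attaining $a_n$. Set

$$
\rho=2^{-12},\qquad\mu=\rho\sum_{t=1}^n\delta_{\xi_t},\qquad m=\rho n,\qquad H=\rho a_n .
$$

We check that $\mu$ is a lure. The first condition holds because $(-g_t)$ is also a tree.

For the second, attach to each $t\le n$ an independent unit-rate Poisson process, with first point $\tau_t$. Include one copy of $\xi_t$ for each of its points in $[0,\theta\rho]$. The resulting multiset has the required law. We present it in two passes.

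The first pass presents, in increasing order of $t$, one copy of each $\xi_t$ with $\tau_t\le\theta\rho$. Each sign is independent of the $\tau$'s and of the earlier signs, so the expected gain is zero.

The second pass presents the remaining copies in the order of their Poisson times. Given the signs and the $\tau$'s, copies of $\xi_t$ arrive at unit rate after $\tau_t$. By compensation, the expected gain of any strategy is at most

$$
\int_0^{\theta\rho}\mathbb E\,h\Big(\sum_{t:\,\tau_t<u}\xi_t\Big)\,du .\tag{3}
$$

For a fixed set $J$, conditioning on the signs outside $J$ leaves a tree of depth $|J|$. So by (1),

$$
\mathbb Eh\Big(\sum_{t\in J}\xi_t\Big)\le a_{|J|}\le2\sqrt{|J|/n}\;a_n.
$$

The set $\{t:\tau_t<u\}$ is independent of the signs and has expected size at most $un$. By Jensen's inequality, (3) is at most $2\theta\rho^{3/2}a_n\le\theta H/2$. Hence $\mu$ is a lure.

Apply Lemma 2 with $K=\lfloor T/n\rfloor\ge T/(2n)$. Its hypothesis holds because $H/128=c\,a_n$. Since $Km\le\rho T$, its error term is at most $2a_n(2e\rho)^2\le H/32$. Therefore

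$$
\mathrm{Adv}(\mathcal A)\ge KH/32\ge2^{-18}\,Ta_n/n .
$$

Suppose now that $\mathcal L$ isolates the experts, and view each $Q_i$ as a distribution on gains. Let $I$ be the first expert attaining $h(\mu)$, and put $\mu'=\mu+2HQ_I$. The added measure contributes gain $H$ to expert $I$ and zero to the others.

Append a Poisson sample of intensity $2\theta HQ_I$ to the two passes, in random order. The expected gain of any strategy becomes at most $\theta H/2+\theta H$. So $\mu'$ is a lure of height $H'=2H$. Its mass $m'$ is at most $2\rho n$, since $a_n\le n/2$.

Under $\mu'$, expert $I$ leads all others by at least $H$. Every distribution in the corresponding set $\mathcal P$ thus has gap at least $H/(64Km')\ge a_n/(128T)$. The error term in Lemma 2 is now at most $2a_n(4e\rho)^2\le H'/32$, and the conclusion follows as before. ∎

### 6.4 Proof of Theorem 2 and Corollary 1

We average the sequential Rademacher relaxations of Rakhlin et al. (2012), in the spirit of the regularizers of Srebro et al. (2011). Let

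$$
\Phi_k(x)=\max_{\text{trees}}\mathbb E\,h\Big(x+\sum_{t\le k}\sigma_tg_t\Big),\qquad\Phi=\frac1n\sum_{k=0}^{n-1}\Phi_k .
$$

The function $\Phi$ is convex and nondecreasing in each coordinate, and $\Phi(x+y\mathbf 1)=\Phi(x)+y$. Its subgradients are therefore probability vectors. Also, $h\le\Phi\le h+a_n$. Algorithm $\mathcal A_n$ plays a fixed selection $v_{t+1}\in\partial\Phi(G_t)$. In particular, $\mathcal A_1$ is FTL.

*Adversarial bound.* For $g\in\mathcal G$ we have $\Phi_k(x+g)+\Phi_k(x-g)\le2\Phi_{k+1}(x)$. Averaging over $k$, we get for $v\in\partial\Phi(x)$

$$
\Phi(x+g)-\Phi(x)-\langle v,g\rangle\le\Phi(x+g)+\Phi(x-g)-2\Phi(x)\le\frac{2a_n}n.\tag{4}
$$

Summing over rounds gives $R_T\le a_n+2Ta_n/n\le3Ta_n/n$.

*Stochastic bound.* Let $\boldsymbol\Delta=(\Delta_i)$ be the vector of mean excess losses, and let $X_t=G_t-\mathbb EG_t$. Symmetrization gives $\mathbb Eh(X_t)\le2s_t$. The function $\varphi(y)=\Phi(-y\boldsymbol\Delta)$ is Lipschitz and nonincreasing on $[0,\infty)$, with values in $[0,a_n]$.

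The vector $v_{t+1}$ is a subgradient of $\Phi$ at $X_t-t\boldsymbol\Delta$, so

$$
\varphi(t/2)\ge\Phi(X_t-t\boldsymbol\Delta)+\langle v_{t+1},\tfrac t2\boldsymbol\Delta-X_t\rangle .
$$

Taking expectations and using Jensen's inequality, we get for $t\ge1$

$$
\mathbb E\langle v_{t+1},\boldsymbol\Delta\rangle\le\frac2t\big[\varphi(t/2)-\varphi(t)\big]+\frac{4s_t}t .
$$

Write $\varphi(t/2)-\varphi(t)=\int_{t/2}^t|\varphi'|$. Since $\sum_{y<t<2y}1/t\le1$ for every $y>0$, the first terms sum to at most $2a_n$. By (1), the second terms sum to at most $16s_T$. The first round costs at most $2s_1\le2s_T$. This proves Theorem 2.

*Corollary 1.* Let $n\le T$ be the least integer with $\mathrm{Sto}(\mathcal A)\le c\,a_n$, or let $n=T$ if there is none. Theorem 1 in the first case, and Proposition 1 in the second, give $\mathrm{Adv}(\mathcal A)\ge cTa_n/n$. If $n\ge2$, then $\mathrm{Sto}(\mathcal A)>c\,a_{n-1}\ge c\,a_n/2$. If $n=1$, then $a_n\le s_T$. As $s_T\le8\,\mathrm{Sto}(\mathcal A)$, Theorem 2 gives the result. ∎

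### 6.5 Proof of Theorem 3

A shattered tree gives $a_d\ge d/2$. By (1),

$$
a_n\ge\tfrac14\sqrt{dn}\qquad(n\ge d).\tag{5}
$$

The bound $\mathrm{Adv}\ge a_T$ also holds for improper learners, since they gain nothing on uniform labels.

*Lower bound.* Take $Z=\mathcal X\times\{-1,1\}$, with the involution that flips the label. The actions are $v(x,y)=yf(x)/2$ for $f:\mathcal X\to[-1,1]$, and $b=1$. Set

$$
\Lambda=\max\{\mathrm{Sto}(\mathcal A),d\},\qquad\gamma=\frac d{2048\Lambda},\qquad q=\frac1{8\gamma^2}.
$$

Follow a uniform path $\sigma$ in a shattered tree, with points $x_1,\dots,x_d$, and let

$$
\mu=q\sum_{j=1}^d\Big[\frac{1+\gamma}2\,\delta_{(x_j,\sigma_j)}+\frac{1-\gamma}2\,\delta_{(x_j,-\sigma_j)}\Big].
$$

Its mass is $m=dq=2^{19}\Lambda^2/d$. Put $H=dq\gamma/2=128\Lambda$. Every action has $|v(\mu)|\le H$, and the expert that agrees with the path has $v(\mu)=H$. This gives the first condition of Definition 2.

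For the second, visit $j=1,\dots,d$ in turn. At $x_j$, present an independent Poisson number $N_j$ of examples, with $\mathbb EN_j=\theta q$ and independent labels of mean $\gamma\sigma_j$.

One such label has Kullback–Leibler divergence at most $\gamma^2$ from a uniform label. By Pinsker's inequality and the triangle inequality, the laws of $k$ labels under $\sigma_j=1$ and $\sigma_j=-1$ are within $\gamma\sqrt{2k}$ in total variation. The earlier nodes reveal nothing about $\sigma_j$. So after $k$ labels at $x_j$, the next prediction has expected gain at most $\frac\gamma2\cdot\gamma\sqrt{2k}$. Moreover,

$$
\mathbb E\sum_{k<N_j}\sqrt k\le\mathbb E\big[N_j\sqrt{(N_j-1)_+}\big]=\theta q\,\mathbb E\sqrt{N_j}\le\theta q^{3/2}.
$$

The total expected gain is thus at most $\theta H\gamma\sqrt{2q}=\theta H/2$, and $\mu$ is a lure.

Let $K=\lfloor T/(12m)\rfloor$. If $K\ge1$, the error term in Lemma 2 is at most $1\le H/32$, so

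$$
\mathrm{Adv}(\mathcal A)\ge\frac{KH}{32}\ge\frac{T\gamma}{1536}\ge2^{-22}\,\frac{dT}\Lambda .
$$

If $K=0$, then $\Lambda\ge2^{-12}\sqrt{dT}$, and the claim follows from $\mathrm{Adv}\ge a_T$ and (5).

*Upper bound.* The minimax regret over $n$ rounds is at most $C\sqrt{dn}$ (Alon et al., 2021), so $a_n\le C\sqrt{dn}$. The classical chaining bound for VC classes gives $s_T\le C\sqrt{VT}$ (see Boucheron et al., 2005). Apply Theorem 2 with $n=\lfloor\Lambda^2/d\rfloor$. ∎

### 6.6 Proof of Proposition 2 and Corollary 2

Let $\delta_t=h(G_t)-h(G_{t-1})-\langle v_t^{\mathrm{FTL}},g_t\rangle$. Then $0\le\delta_t\le2a_1$ and $\sum_t\delta_t=R_T^{\mathrm{FTL}}$.

The bit starts at $0$. While it is $0$, the algorithm plays FTL, and after round $t$ it sets the bit to $1$ with probability $\delta_t/(2a_T)$. Once the bit is $1$, it plays the prediction of $\mathcal A_T$ for the current cumulative gains.

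Let $\tau\le T$ be the last round played by FTL, and let $Y=\mathbb E\sum_{t\le\tau}\delta_t$. The bit is set with probability $Y/(2a_T)$, so $Y\le\min\{2a_T,R_T^{\mathrm{FTL}}\}$. By (4), the regret increases after the switch by at most $\Phi(G_\tau)-h(G_\tau)+2a_T\le3a_T$. Hence $\mathbb ER_T\le\frac52Y$.

For i.i.d. losses, expected regret exceeds pseudo-regret by at most $\mathbb Eh(X_T)\le2s_T$. Theorem 2 with $n=1$ then gives $\mathbb ER_T^{\mathrm{FTL}}\le22s_T$. This proves Proposition 2.

For Corollary 2, the uniform distribution on $(i,1)$ and $(i-1,-1)$ isolates threshold $i$. Take $n=\lfloor(c/(8c_1))^2T\rfloor$, which is at least $d$ under the assumption on $T$. By (5) and $d\ge\frac12\log M$,

$$
cTa_n/n\ge2c_1\sqrt{dT}>\mathrm{Adv}(\mathcal A).
$$

By Theorem 1, some $P$ with gap $\Delta\ge a_n/(128T)$ has $\mathcal R_T(P)>c\,a_n$. Then

$$
\Delta\,\mathcal R_T(P)\ge\frac{c\,a_n^2}{128T}\ge\frac{\log M}{Cc_1^2}.
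$$

For the upper bound, let $\epsilon_t=2\|X_t\|_\infty/t$. For thresholds, $s_t\le C\sqrt t$, so the bounded differences inequality gives $\mathbb P(\epsilon_t>x)\le Ce^{-tx^2/C}$. Hence $\zeta_t=\epsilon_t\mathbf 1\{\epsilon_t\ge\Delta\}$ satisfies $\mathbb E\zeta_t\le Ct^{-1/2}e^{-t\Delta^2/C}$. Any leader after $t$ rounds has mean excess loss at most $\zeta_t$, and $L_{i^*,T}-\min_iL_{i,T}\le T\zeta_T$. Summing gives $\mathbb ER_T^{\mathrm{FTL}}\le C/\Delta$, and Proposition 2 applies. ∎

### 6.7 Proof of Theorem 4

Write the prediction as $v_{t+1}=F(t,G_t)$. Let $a_n$ refer to the loss set $\{0,1\}^M$, for which (5) holds. Put $n=\lceil2^{28}\Lambda^2/d\rceil$, so that $a_n\ge2^{12}\Lambda$ and $n\le2^{29}\Lambda^2/d$. If $n>T/4$, then $\Lambda\ge2^{-16}\sqrt{dT}$, and the bound $\mathrm{Adv}\ge a_T$ suffices.

Otherwise, let $K=\lfloor T/(4n)\rfloor\ge T/(8n)$. Play zero gains, followed by $K$ independent blocks of $2n$ rounds that end at time $T$. In each block, draw $\theta$ uniformly in $[0,1]$, and draw $\nu=\sum_{s\le n}\sigma_sg_s$ from an optimal tree. Play the $n$ gains $\theta\sigma_sg_s$, then play $-\theta\nu/n$ for $n$ rounds.

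Every expert has total gain zero in each block. The learner has expected gain zero in the first half of each block. For the second half, define

$$
e_t(\alpha)=h(\nu)-\langle F(t,t\alpha\nu),\nu\rangle\ge0 .
$$

For $0\le\alpha\le2/T$, the constant sequence with gain $\alpha\nu$ is admissible. Its regret is $\alpha\sum_{t<T}e_t(\alpha)$, which is therefore at most $\Lambda$.

Consider a round in the second half of a block, preceded by $t\ge T/2$ rounds. Let $j$ be the number of rounds left in the block, including this one. Then $G_t=\theta j\nu/n$, and the learner's gain is

$$
-\frac\theta nh(\nu)+\frac\theta n\,e_t\Big(\frac{\theta j}{nt}\Big).
$$

The first terms have total expectation $-Ka_n/2$. Since $e_t\le h(\nu)+h(-\nu)$, the second terms with $j\le n/8$ contribute at most $Ka_n/8$. For $j>n/8$, a change of variable gives

$$
\int_0^1\theta\,e_t\Big(\frac{\theta j}{nt}\Big)d\theta\le64T^2\int_0^{2/T}\alpha\,e_t(\alpha)\,d\alpha .
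$$

The vector $\nu$ has the same law in every block, and the values of $t$ are distinct. These terms therefore contribute at most $128T\Lambda/n$ in total. We conclude that

$$
\mathbb ER_T\ge\frac{3Ka_n}8-\frac{128T\Lambda}n\ge\frac{Ta_n}{64n}\ge2^{-23}\,\frac{dT}\Lambda .\qquad∎
$$

### 6.8 Proof of Theorem 5

The algorithm uses only $G_t$ and $D$, so it is order-invariant. Keeping only the term of index $i$ in each of the nested sums gives

$$
U_k(j)\ge G_{i,t}-p_k(j,i)-(\log M)\sum_{l=1}^k\frac1{\eta_l},\qquad\text{where }\ \sum_{l=1}^k\frac1{\eta_l}\le\frac4{3\eta_k}.\tag{6}
$$

*Worst-case bound.* Let $g$ be the next gain vector, with coordinates $g(i)$, and let $U'_k$ denote the updated values. Put $y_k(i)=\mathbb E[g(J_0)\mid J_k=i]$. We claim that

$$
U_k'(i)-U_k(i)\le y_k(i)-4\eta_k\big(y_k(i)-g(i)\big)^2 .\tag{7}
$$

This is an equality for $k=0$. Assume it for $k-1$. Write $\eta=\eta_k\le1/8$ and $z_j=y_{k-1}(j)-g(i)\in[-1,1]$. The penalty $p_k(i,j)$ increases by at least $16\eta(g(j)-g(i))^2$. Since $4\eta_{k-1}=16\eta$, the quantity $U_{k-1}(j)-p_k(i,j)$ increases by at most

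$$
y_{k-1}(j)-16\eta\big(y_{k-1}(j)-g(j)\big)^2-16\eta\big(g(j)-g(i)\big)^2\le g(i)+z_j-8\eta z_j^2 .
$$

The number $u=\eta z_j-8\eta^2z_j^2$ satisfies $|u|\le2\eta|z_j|\le1$, so $e^u\le1+u+u^2\le1+\eta z_j-4\eta^2z_j^2$. Averaging under $W_k(i,\cdot)$ and using $\log(1+x)\le x$, we obtain

$$
U_k'(i)-U_k(i)\le g(i)+\sum_jW_k(i,j)\,(z_j-4\eta z_j^2).
$$

Jensen's inequality gives (7).

Initially $U_K(1)=0$, and $y_K(1)$ is the learner's gain in the round. By (7), the learner's total gain is at least the final value of $U_K(1)$. We have $D^2\le T$ and $\frac18\sqrt{(\log M)/T}\le\eta_K\le\sqrt{(\log M)/T}$. Thus (6) yields

$$
R_T\le16\eta_KT+\frac{4\log M}{3\eta_K}\le27\sqrt{T\log M}.
$$

*The selected expert is nearly undominated.* Fix the data up to time $t$. With probability at least $1-KMe^{-\lambda}=1-1/T$, every transition satisfies $W_k(J_k,J_{k-1})\ge e^{-\lambda}$. We show that on this event

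$$
L_{J_0,t}-L_{i,t}\le72K\sqrt\lambda\,D(J_0,i)+144\lambda\qquad\text{for all } i.\tag{8}
$$

By the definition of $W_l$, on this event

$$
U_{l-1}(J_{l-1})-p_l(J_l,J_{l-1})\ge U_l(J_l)+\frac{\log M-\lambda}{\eta_l}.
$$

Summing over $l\le k$ and using (6), we get

$$
L_{J_0,t}-L_{i,t}+\sum_{l=1}^kp_l(J_l,J_{l-1})\le p_k(J_k,i)+\frac{2\lambda}{\eta_k}.\tag{9}
$$

Write $D_k=D(J_k,i)$ and $\omega_k=72(K-k)\sqrt\lambda$. By the triangle inequality, the sum in (9) is at least $\omega_k(D_k-D_{k-1})+\omega_{k-1}(D_{k-1}-D_0)$. With $E=L_{J_0,t}-L_{i,t}-\omega_0D_0$, it follows that

$$
E+72\sqrt\lambda\,D_{k-1}\le16\eta_kD_k^2+\frac{2\lambda}{\eta_k}.\tag{10}
$$

If $E<0$, then (8) holds. Otherwise, we show by downward induction that $D_k\le\sqrt\lambda/\eta_k$. This holds for $k=K$ because $D_K\le\sqrt T$. If it holds for $k$, the right side of (10) is at most $18\lambda/\eta_k=72\lambda/\eta_{k-1}$, so it holds for $k-1$. Finally, (10) with $k=1$ gives $E\le18\lambda/\eta_1=144\lambda$. This proves (8).

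*Fast rates.* Let $w_j=\mathbb E[(\ell_j-\ell_{i^*})^2]\le B\Delta_j^\beta$. By Bernstein's inequality and a union bound, with probability at least $1-2/T$, all $j$ satisfy

$$
L_{j,t}-L_{i^*,t}\ge t\Delta_j-\sqrt{2tw_j\lambda}-\lambda,\qquad D(j,i^*)^2\le2tw_j+\lambda .
$$

Combining this with (8), we have with probability at least $1-3/T$

$$
t\Delta_{J_0}\le C\sqrt{\Gamma tB\Delta_{J_0}^\beta}+C\Gamma,
\qquad\text{hence}\qquad
\Delta_{J_0}\le C\Big(\frac{B\Gamma}t\Big)^{\frac1{2-\beta}}+\frac{C\Gamma}t .
$$

The complementary event adds at most $3/T\le3\Gamma/t$ to $\mathbb E\Delta_{J_0}$. This proves the bound for each round. The pseudo-regret bound follows from $\sum_{t\le T}t^{-\alpha}\le T^{1-\alpha}(1+\log T)$ for $\alpha\le1$. ∎
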